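\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\GV}{\mathrm{Var}_{\bth}[\partial_{\theta_\lambda}\mathcal{C}]}

\title{A Short Proof of Trainability for\\ Hamming-Weight Preserving Quantum Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Circuits of Reconfigurable or Fermionic Beam Splitters preserve the span of the $n$-bit strings of Hamming weight $k$. A theorem of Monbroussou et al.\ determines the gradient variance of the $l_2$ cost in such a circuit, when it is connected, periodic and polynomially deep, and so excludes Barren Plateaus for fixed $k$. The published proof is long and rests on a spectral gap conjecture.

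In this work, we give a short, unconditional proof. First, we expand the cost over paths of bit strings and observe that, when $n\neq 2k$, connectivity makes distinct paths orthogonal. This gives the variance at once. Second, we show by flipping one coin that every connected sequence of lazy swaps contracts by a factor $1-1/(8n^4)$, which also proves the conjecture. The theorem follows with $n^5$ repetitions, for every $k$ and for repeated patterns of any length.
\end{abstract}

\section{Introduction}

A variational quantum circuit is hard to train when the variance of its gradient is exponentially small in the number $n$ of qubits, a situation known as a Barren Plateau \cite{McClean}. One remedy is to confine the computation to a small subspace. The Reconfigurable Beam Splitter (RBS) and the Fermionic Beam Splitter (FBS) do so by preserving the Hamming weight (HW) $k$, which leaves a space of dimension $d=\binom nk$.

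The main trainability theorem of Monbroussou, Mamon, Landman, Grilo, Kukla and Kashefi \cite[Theorem 2, formalized as Theorem F4]{Source} can be described as follows. Repeat a connected pattern of RBS or FBS gates a large enough polynomial number of times, and consider a gate far from both ends. Then, for all initial and target states, the gradient variance of the $l_2$ cost is exponentially close to
\begin{equation}\label{eq:v}
v=\frac{k(n-k)}{n(n-1)}\,\frac{8}{d}.
\end{equation}

We prove both the informal and the formal version from two short lemmas. Section~\ref{sec:circuits} fixes the notation, and Section~\ref{sec:train} states the lemmas and the theorem. The whole proof is in Appendices~\ref{app:paths}--\ref{app:main} and uses only elementary linear algebra and probability. We also treat the companion result for random states \cite[Theorem 3]{Source}. Both that result and \cite[Lemma 1]{Source} need an additional hypothesis, as the examples of Appendix~\ref{app:examples} show. The main theorem needs none.

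\subsection*{Related work}

The only earlier proof we know is that of \cite[Appendices E and F]{Source}. It expands the variances and covariances of the backpropagation formula, in turn for $k=1$, for RBS gates and for FBS gates. It then derives a recurrence with stochastic matrices, proves that they are irreducible and primitive, and applies the Perron--Frobenius theorem and a mixing theorem of Jerison \cite{Jerison}. The required spectral gap is assumed \cite[Conjecture F1]{Source}, and is still assumed in the 2026 account \cite{Thesis}. We keep from \cite{Source} the stochastic matrices and the plan of reducing the variance to their mixing.

Other results on these circuits concern expectation values of observables. They assume $2$-designs \cite{Larocca,Yan,Xie}, take the limit of infinite depth \cite{Mao}, or treat particular architectures with added phase gates \cite{Kerenidis}.

Our tools have precedents. Expansions in orthogonal paths are familiar in the Pauli basis \cite{Aharonov,Nemkov,Chen}. Here we use the computational basis, where orthogonality comes from connectivity. Attending to the moments at which separate groups of sites first interact is an idea found in the work of Nedi\'c et al.\ on distributed averaging \cite{Nedic}, and in the cluster merging of Belkin et al.\ \cite{Belkin}. In fact \cite[Lemma 5]{Nedic}, applied to the $d$ basis states, gives a gap $\Omega(d^{-2})$. This is already enough for the conjecture at fixed $k$, although we have not seen the consequence noted. Our bound is polynomial for all $k$. Writing permutations as short words is the comparison method of Diaconis and Saloff-Coste \cite{DSC}, and bounding matrix powers through a triangular form is classical \cite[Chapter 7]{GVL}.

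\section{Hamming weight preserving circuits}\label{sec:circuits}

Let $1\le k\le n-1$, and let $B_k^n$ be the set of $n$-bit strings of weight $k$. These strings index an orthonormal basis of $\mathbb{R}^d$. A permutation of the qubits permutes $B_k^n$, and we use the same letter for its $d\times d$ permutation matrix. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

A circuit has gates $t=1,\dots,D$. Gate $t$ acts on two qubits $i_t\ne j_t$, and $\tau_t$ denotes their transposition. A string $s$ is \emph{active at $t$} if $s_{i_t}\neq s_{j_t}$.

\begin{definition}[RBS and FBS gates]
Gate $t$ is the orthogonal matrix given by
\begin{equation}\label{eq:gate}
w_t(\theta)\ket{s}=
\begin{cases}
\cos\theta\,\ket{s}\pm\sin\theta\,\ket{\tau_t s}&\text{if $s$ is active at $t$,}\\
\ket{s}&\text{otherwise.}
\end{cases}
\end{equation}
For an RBS gate the sign is $(-1)^{s_{j_t}}$. For an FBS gate it is further multiplied by $-1$ for each $1$ of $s$ strictly between positions $i_t$ and $j_t$.
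\end{definition}

The signs play no role in the proofs, so the two kinds of gates may be mixed. We call a sequence of gates \emph{connected} if its edges $\{i_t,j_t\}$ form a connected graph on all $n$ qubits.

\begin{definition}[CPSA \cite{Source}]
A Connected Periodic Structure Ansatz (CPSA) consists of $L$ repetitions of a connected pattern of $J$ gates, each of the $D=LJ$ gates having its own angle.
\end{definition}

The angles are independent and uniform in $[0,2\pi]$. Write $U=w_D(\theta_D)\cdots w_1(\theta_1)$. For an initial state $x$ and a target state $y$, both unit vectors of $\mathbb{R}^d$, the cost is
\begin{equation}\label{eq:cost}
\mathcal{C}(\bth)=\|Ux-y\|^2=2-2\langle y,Ux\rangle .
\end{equation}

We write $x^2$ and $y^2$ for the probability vectors of squared entries, and $u=(1/d,\dots,1/d)^\top$ for the uniform one. The stochastic matrix attached in \cite{Source} to gate $t$ is the lazy swap
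\[
T_t=\tfrac12(I+\tau_t).
\]
It is symmetric, fixes $u$ and has norm $1$. Finally, $P_t$ is the orthogonal projection onto the span of the strings active at $t$. There are $2\binom{n-2}{k-1}$ such strings, so
\begin{equation}\label{eq:uPu}
4\langle u,P_tu\rangle=\frac{8}{d^2}\binom{n-2}{k-1}=v .
\end{equation}

\section{Trainability of RBS and FBS circuits}\label{sec:train}

\subsection{Paths for gradient calculus}

Multiplying out \eqref{eq:gate} expresses the cost as a sum over paths of strings. Each path carries a product of sines and cosines, and in a connected circuit this product determines the path up to complementing every bit. Parseval's identity then gives the variance.

\begin{lem}[Variance of a connected circuit]\label{lem:paths}
For a gate $\lambda$, set
\begin{equation}\label{eq:V}
p=T_\lambda\cdots T_1\,x^2,\qquad
\tilde p=T_{\lambda+1}\cdots T_D\,y^2,\qquad
V_\lambda=4\langle\tilde p,P_\lambda p\rangle .
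\end{equation}
In every circuit $\E_{\bth}[\partial_{\theta_\lambda}\mathcal{C}]=0$. In a connected circuit,
\[
\GV=V_\lambda\quad\text{if }n\neq2k,
\qquad\qquad
\GV\le 2V_\lambda\quad\text{if }n=2k .
\]
\end{lem}

The proof is in Appendix~\ref{app:paths}. The quantity $V_\lambda$ is the variance formula of \cite[Lemma 1]{Source} in matrix notation.

\subsection{Contraction by a connected pattern}

It remains to show that $p$ and $\tilde p$ are close to $u$. For a pattern of $J$ gates, let $T=T_J\cdots T_1$. Both $T$ and $T^\top$ fix $u$, and hence preserve $u^\perp$. Let $M$ be the restriction of $T$ to $u^\perp$. The \emph{spectral gap} $\Delta=1-|\lambda_2(T)|$ is one minus the spectral radius of $M$.

\begin{lem}[Contraction]\label{lem:gap}
For every connected pattern and every $k$,
\[
\|M\|\le 1-\frac1{8n^4},\qquad\text{and hence}\qquad \Delta\ge\frac1{8n^4}.
\]
\end{lem}

The proof is in Appendix~\ref{app:gap}. This establishes \cite[Conjecture F1]{Source}, without its assumptions that $k$ is bounded and that $J$ is polynomial.

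\subsection{Avoiding Barren Plateaus}

\begin{thm}[Absence of Barren Plateaus]\label{thm:main}
Consider a CPSA with any initial and target states. Let $\lambda$ be any gate of the $l$-th repetition, and let $m=\min(l-1,L-l)$. Then
\begin{align}
\big|\GV-v\big|&\le 8\,e^{-m/(8n^4)}&&\text{if }n\ne2k,\label{eq:main}\\
\GV&\le 2v+16\,e^{-m/(8n^4)}&&\text{if }n=2k.\label{eq:half}
\end{align}
Moreover, along any sequence of such circuits with $n\to\infty$,
\begin{equation}\label{eq:asym}
\GV=\frac{k(n-k)}{n(n-1)}\,\frac8d+O(e^{-cn})\qquad\text{for some }c>0,
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $k=k(n)$ is arbitrary, $L=\Omega(n^5)$, and $l=\lfloor\alpha L\rfloor$ for a fixed $0<\alpha<1$;
\item[(b)] $k$ is fixed, and both $l$ and $L-l$ are $\Omega(\Delta^{-1}dn)$.
\end{enumerate}
For fixed $k$, the variance is $\Theta(n^{-k-1})$ in both cases, and $\Delta^{-1}dn\le 8n^{k+5}$.
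\end{thm}

The proof is in Appendix~\ref{app:main}. Case (a) is \cite[Theorem 2]{Source}, with the explicit exponent $q=5$. Case (b) is \cite[Theorem F4]{Source}, with the same depth threshold. The last inequality shows that this threshold is polynomial, which was conditional there.

For random states, no lower bound on the depth is needed.

\begin{thm}[Variance for random states]\label{thm:random}
Let $x$ and $y$ be independent random unit vectors with $\E[x_s^2]=\E[y_s^2]=1/d$ for all $s$. Suppose that either
\begin{enumerate}
\item[(a)] the circuit is connected and $n\ne2k$, or
\item[(b)] the circuit is arbitrary and $\E[x_sx_{s'}]=0$ for all $s\ne s'$.
\end{enumerate}
Then $\E_{x,y}\GV=v$ for every gate $\lambda$.
\end{thm}

The proof is in Appendix~\ref{app:random}. Condition (b) holds, for example, when $x$ is uniform on the sphere. It is used in \cite[Appendix E.2]{Source} to discard covariances, but it is missing from the statements of \cite[Lemma 1 and Theorem 3]{Source}, and both fail as printed (Appendix~\ref{app:examples}).

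\section{Discussion}

Connectivity is used twice in the proof. It removes the interference between paths, which is why the states in Theorem~\ref{thm:main} can be arbitrary, and it supplies the spanning tree that forces mixing. Since Lemma~\ref{lem:gap} bounds a norm, it can be iterated directly, and no theory of nonreversible Markov chains is required. For the same reason periodicity is inessential: the proof of \eqref{eq:main} works for any circuit with $m\geq 1$ successive connected blocks on each side of the gate. We have not tried to optimize the exponent in Lemma~\ref{lem:gap}.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:paths}}\label{app:paths}

\begin{proof}
A \emph{path} is a sequence $\gamma=(s^0,\dots,s^D)$ in $B_k^n$ with $s^t\in\{s^{t-1},\tau_ts^{t-1}\}$ for all $t$. It is active at $t$ if $s^{t-1}$, or equivalently $s^t$, is active at $t$. By \eqref{eq:gate},
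\[
\langle y,Ux\rangle=\sum_\gamma a_\gamma\Phi_\gamma,\qquad
a_\gamma=\pm x_{s^0}\,y_{s^D},\qquad
\Phi_\gamma=\prod_{t=1}^D
\begin{cases}
1&\gamma\text{ inactive at }t,\\
\cos\theta_t&\gamma\text{ active at }t,\ s^t=s^{t-1},\\
\sin\theta_t&s^t\ne s^{t-1}.
\end{cases}
\]
The functions $1,\cos,\sin$ are orthogonal, with mean squares $1,\frac12,\frac12$. These three numbers are the corresponding entries of $T_t$. Hence distinct monomials are orthogonal, and
\[
\E[\Phi_\gamma^2]=\prod_{t=1}^D(T_t)_{s^t,s^{t-1}} .
\]

Differentiating in $\theta_\lambda$ removes the paths that are inactive at $\lambda$. In the others it replaces $\cos\theta_\lambda$ by $-\sin\theta_\lambda$ and $\sin\theta_\lambda$ by $\cos\theta_\lambda$. This gives terms of mean zero and preserves their inner products. By \eqref{eq:cost}, the gradient has mean zero and
\begin{equation}\label{eq:parseval}
\GV=4\sum_{\substack{\gamma,\gamma'\text{ active at }\lambda\\ \Phi_\gamma=\Phi_{\gamma'}}}a_\gamma a_{\gamma'}\,\E[\Phi_\gamma^2].
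\end{equation}
By the rule of matrix multiplication, the terms with $\gamma=\gamma'$ contribute
\[
4\,\big\langle y^2,\ T_D\cdots T_{\lambda+1}\,P_\lambda\,T_\lambda\cdots T_1\,x^2\big\rangle=V_\lambda .
\]

Now let $\gamma=(s^t)$ and $\gamma'=(r^t)$ have the same monomial. They flip the same bits at the same times, so $z=s^t\oplus r^t$ does not depend on $t$. They are also active at the same times, so $z_{i_t}=z_{j_t}$ for every $t$. In a connected circuit, all bits of $z$ are therefore equal. Thus $\gamma'$ is either $\gamma$ or its bitwise complement.

The complement has weight $n-k$, so for $n\ne2k$ there are no other terms in \eqref{eq:parseval}. For $n=2k$, at most two paths share a monomial, and $(a+a')^2\le2(a^2+a'^2)$ gives the bound $2V_\lambda$.
\end{proof}

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

\begin{proof}
Let $f\perp u$. Toss independent fair coins $b_1,\dots,b_J\in\{0,1\}$, and set $\pi_t=\tau_t^{b_t}\cdots\tau_1^{b_1}$, with $\pi_0$ the identity and $\pi=\pi_J$. Since $\E[\pi f]=Tf$ and $\|\pi f\|=\|f\|$, we can define $\delta\ge0$ by
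\[
\delta^2=\|f\|^2-\|Tf\|^2=\E\|\pi f-Tf\|^2 .
\]

\emph{Flipping a coin.} Let $\sigma_t=\pi_{t-1}^{-1}\tau_t\pi_{t-1}$, the transposition of $\pi_{t-1}^{-1}(i_t)$ and $\pi_{t-1}^{-1}(j_t)$. Flipping $b_t$ turns $\pi$ into $\pi\sigma_t$, so these two permutations have the same law. Hence
\begin{equation}\label{eq:flip}
\E\|f-\sigma_tf\|=\E\|\pi f-\pi\sigma_tf\|\le2\,\E\|\pi f-Tf\|\le2\delta .
\end{equation}

\emph{A spanning tree.} Regard transpositions as edges, and add $\tau_1,\dots,\tau_J$ in order to the empty graph on the qubits. Let $F$ be the set of the $n-1$ times at which two components merge. This set does not depend on the coins. The permutation $\pi_{t-1}$ preserves each component present before time $t$, so for $t\in F$ the edge $\sigma_t$ joins the same two components as $\tau_t$. Therefore $(\sigma_t)_{t\in F}$ is a spanning tree for every outcome of the coins.

\emph{Averaging.} Every $g\in S_n$ is a product of edges of this tree in which each edge occurs at most $n$ times. Indeed, place at each vertex $i$ a token with destination $g(i)$. Swap the token destined for a leaf along the tree to that leaf, delete the leaf, and repeat. Each round uses each edge at most once. Permutations are isometries, so $\|f-hh'f\|\le\|f-hf\|+\|f-h'f\|$ for all $h,h'\in S_n$. It follows that
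\[
\|f-gf\|\le n\sum_{t\in F}\|f-\sigma_tf\| .
\]
Taking expectations over the coins and using \eqref{eq:flip}, we get $\|f-gf\|\le2n^2\delta$ for every $g$. The average of $gf$ over $g\in S_n$ is zero, because $S_n$ is transitive on $B_k^n$ and $f\perp u$. Hence $\|f\|\le2n^2\delta$, that is,
\[
\|Tf\|^2\le\Big(1-\frac1{4n^4}\Big)\|f\|^2\le\Big(1-\frac1{8n^4}\Big)^2\|f\|^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\lambda$ be gate $j$ of repetition $l$. The vectors in \eqref{eq:V} satisfy
\[
p-u=T_j\cdots T_1\,T^{l-1}(x^2-u),\qquad
\tilde p-u=T_{j+1}\cdots T_J\,(T^\top)^{L-l}(y^2-u).
\]
Both $x^2-u$ and $y^2-u$ lie in $u^\perp$ and have norm at most $1$, and $T^\top$ acts on $u^\perp$ as $M^\top$. So $\|p-u\|$ and $\|\tilde p-u\|$ are at most $\|M^m\|$. Since $\|p\|,\|u\|\le1$, Eq.~\eqref{eq:uPu} gives
\begin{equation}\label{eq:error}
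|V_\lambda-v|=4\,\big|\langle\tilde p-u,P_\lambda p\rangle+\langle u,P_\lambda(p-u)\rangle\big|\le8\,\|M^m\| .
\end{equation}
Lemma~\ref{lem:gap} gives $\|M^m\|\le e^{-m/(8n^4)}$, and Lemma~\ref{lem:paths} then gives \eqref{eq:main} and \eqref{eq:half}.

\emph{Case (a).} Here $m\ge\min(\alpha,1-\alpha)L-2=\Omega(n^5)$. For $n\ne2k$, Eq.~\eqref{eq:asym} follows from \eqref{eq:main}. For $n=2k$ it follows from \eqref{eq:half}, because $v\le4/d\le4(n+1)2^{-n}$ is itself exponentially small.

\emph{Case (b).} To obtain the threshold in terms of $\Delta$, we bound $\|M^m\|$ in a second way. In a suitable complex orthonormal basis, $M$ is upper triangular (Schur form). Write $M=\Lambda+R$, with $\Lambda$ diagonal and $R$ strictly upper triangular. Then $\|\Lambda\|=1-\Delta$ and $\|R\|\le\|M\|+\|\Lambda\|\le2$. In the expansion of $(\Lambda+R)^m$, every word with at least $d$ letters $R$ vanishes. Using $2^r\le(4/\Delta)^d(\Delta/2)^r$ for $r<d$, the binomial theorem and Lemma~\ref{lem:gap}, we get
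\[
\|M^m\|\le\sum_{r=0}^{\min(m,d-1)}\binom mr2^r(1-\Delta)^{m-r}
\le\Big(\frac4\Delta\Big)^{d}\Big(1-\frac\Delta2\Big)^{m}
\le(32n^4)^d\,e^{-\Delta m/2}.
\]
For large $n$ we have $n\ne2k$ and $m\ge\beta\Delta^{-1}dn$ for a constant $\beta>0$. Thus $\|M^m\|\le(32n^4e^{-\beta n/2})^d\le e^{-\beta n/4}$ for large $n$. Eq.~\eqref{eq:asym} follows from \eqref{eq:error} and Lemma~\ref{lem:paths}.

Finally, $v=\Theta(n^{-k-1})$ for fixed $k$, and $\Delta^{-1}dn\le8n^{k+5}$ by Lemma~\ref{lem:gap}.
\end{proof}

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

\begin{proof}
The quantity $V_\lambda$ is bilinear in the independent vectors $x^2$ and $y^2$, both of mean $u$. Every $T_t$ fixes $u$, so $\E_{x,y}V_\lambda=v$ by \eqref{eq:uPu}. In case (a), Lemma~\ref{lem:paths} concludes.

For case (b), note that \eqref{eq:parseval} holds in every circuit. Two distinct paths $(s^t)$ and $(r^t)$ with the same monomial differ by a constant string $z\ne0$, so $s^0\neq r^0$. Their term in \eqref{eq:parseval} contains the factor $x_{s^0}x_{r^0}$, which has mean zero. Only $\E_{x,y}V_\lambda$ remains.
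\end{proof}

\section{Need for the hypotheses of Lemma~\ref{lem:paths}}\label{app:examples}

In both examples below, all entries of $x$ and $y$ are $\pm d^{-1/2}$, so that $V_\lambda=v>0$, and yet the cost is constant. This contradicts \cite[Lemma 1]{Source} as printed. Multiplying $x$ and $y$ by two independent uniform signs gives entries of mean $0$ and mean square $1/d$, and so contradicts \cite[Theorem 3]{Source} as printed.

\paragraph{A disconnected circuit.}
Take $n=6$, $k=2$ and a single RBS gate on qubits $1$ and $2$. Let $x_s=d^{-1/2}$ and $y_s=(-1)^{s_3+s_4}d^{-1/2}$. The gate performs the same rotation in four planes, indexed by which of the qubits $3,4,5,6$ is occupied. Their contributions to $\langle y,Ux\rangle$ are equal up to the signs $-,-,+,+$, and so they cancel.

\paragraph{A connected circuit with $n=2k$.}
Let $k$ be even, and take any circuit of RBS gates between neighbours on a line. In terms of Pauli matrices, let $K=X^{\otimes n}Z_1Z_3\cdots Z_{n-1}$. This orthogonal matrix maps each string to its complement, up to sign, and $K^2=(-1)^kI=I$. Conjugation by $X^{\otimes n}$ reverses the angle of each gate, and so does conjugation by $Z_1Z_3\cdots Z_{n-1}$. Hence $K$ commutes with $U$. Set
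\[
x=d^{-1/2}\sum_{s\in B_k^n,\ s_1=1}(I+K)\ket s,\qquad
y=d^{-1/2}\sum_{s\in B_k^n,\ s_1=1}(I-K)\ket s .
\]
Then $KUx=Ux$ and $Ky=-y$, so $\langle y,Ux\rangle=0$ for all angles and at every depth. In particular, \eqref{eq:main} cannot be extended to $n=2k$.

\end{document}
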